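\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\rr}{\mathsf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\vn}[1]{\|#1\|_{\mathrm v}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mat}{Mat}
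\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Exact learning curves for maximum-margin two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network with vanishing weight decay maximizes the $\ell_1$-margin over the infinite dictionary of all neurons. We determine its prediction error on noisy data when the sample size $n$ is a superlinear polynomial in the dimension $d$. The inputs are Gaussian, the ground truth is any $\pm1$-valued function of finitely many directions, and a constant fraction of the labels is flipped at random. For every integer $p\ge2$ and $n\sim\gamma d^p/p!$, we show that the margin on a clean test point is asymptotically Gaussian. The exact limits of the error and of the training margin are given by a two-dimensional convex problem, whose coefficients are ground state energies of spherical spin glasses. The limiting error does not depend on the ground truth. It is positive for every even $p$ and every $\gamma$, and it is zero between consecutive integer scales. Benign overfitting is thus lost and regained infinitely often as the sample grows.
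\end{abstract}

\section{Introduction}

Margin maximization in the $\ell_1$-norm links boosting to neural networks. With the coordinates as features, it gives the sparse hard-margin SVM. With all ReLU neurons as features, it describes two-layer networks that minimize the logistic loss with vanishing weight decay \cite{WLLM19} and, under convergence assumptions, the limit of gradient flow at infinite width \cite{CB20}. For coordinate features, Stojanovic, Donhauser and Yang \cite{SDY22} found the prediction error to leading order. In particular, they proved that the classifier is consistent when $d\gg n$, although it interpolates randomly corrupted labels.

Much less is known for the dictionary of neurons. Maximum-margin networks overfit benignly for a constant ground truth when $d\gtrsim n^2\log n$, and they fail to do so when $d=1$ \cite{KYS23}. In the regime $n\gg d\gg1$ the data are not linearly separable, and the network has to learn features both for the signal and for the noise. We answer two questions about this regime.

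\paragraph{Problem 1: the exact error} Learning curves at all polynomial scales are known for kernel regression \cite{GMMM21,XHM22}, where the features are fixed and the estimator has a closed form. Neither is true for networks. Moreover, neurons are not Gaussian features, so the comparison theorems used in \cite{SDY22} do not apply.
\begin{center}
\emph{(Q1): What are the error and the margin of the maximum-margin network when $n\asymp d^p$?}
\end{center}
Theorem~\ref{thm:crit} gives both limits for every integer $p\ge2$, together with the limiting law of the predictions. This is the main result of the paper.

\paragraph{Problem 2: the type of overfitting} Experiments suggest that interpolating networks have an excess error that persists as the sample grows \cite{MSA22}, and that it shrinks with the dimension \cite{KYS23}.
\begin{center}
\emph{(Q2): At which polynomial sample sizes does the network overfit benignly?}
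\end{center}
The answer is not monotone in $n$. Overfitting is harmful whenever $n$ is proportional to an even power of $d$ (Corollary~\ref{cor:peaks}), and benign between any two consecutive integer powers (Theorem~\ref{thm:between}).

\section{Setting}

We observe $n$ independent pairs with $x_i\sim\cN(0,I_d)$ and $y_i=\xi_if^\star(x_i)$. The ground truth is $f^\star(x)=h(U^\top x)$, where $U\in\R^{d\times k}$ has orthonormal columns and $h:\R^k\to\{\pm1\}$ is measurable. The corruptions $\xi_i\in\{\pm1\}$ are independent of the inputs, with $\PP(\xi_i=-1)=\sigma\in(0,\frac12)$. We keep $k,h,\sigma$ fixed and let $d\to\infty$. The choice $h=\operatorname{sgn}$ is the random label flip model of \cite{SDY22}. The prediction error is
\[
\Err(f)=\PP_x\big(f^\star(x)f(x)\le0\big).
\]
For $\theta$ in the unit sphere $\Sp^d\subset\R^{d+1}$, let $\rr_\theta(x)=\ip{\theta,(x,1)}_+$. A \emph{network} is a function $f=\int\rr_\theta\,d\mu(\theta)$ with $\mu$ a finite signed measure. Its variation norm $\vn f$ is the least total variation of such a $\mu$ \cite{Bac17}. An \emph{interpolator} is a network with $y_if(x_i)\ge1$ for all $i$. We study
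\[
\hat f\in\arg\min_f\ \vn f\quad\text{s.t.}\quad\forall i:\ y_if(x_i)\ge1 .
\]
Its $\ell_1$-margin is $1/\vn{\hat f}$. For width at least $n+1$, minimizing the sum of squares of all weights and biases under these constraints yields such an $\hat f$ \cite{WLLM19}.

\section{Main Results}

The results involve a function $e_p:[0,1]\to(0,\infty)$ that depends only on $p$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The normalized Hermite coefficients of $t\mapsto(t+b)_+/\sqrt{1+b^2}$ are, for $j\ge2$,
\[
a_j(b)=\frac{\varphi(b)\,\mathrm{He}_{j-2}(-b)}{\sqrt{j!\,(1+b^2)}},\qquad\text{and we put}\quad\chi_{b,p}(q)=\sum_{j>p}a_j(b)^2q^j .
\]
For $\chi(q)=\sum_{j\ge2}c_jq^j$ with $c_j\ge0$ and $\chi'(1)<\infty$, define
\[
\cQ(\chi)=\inf_\zeta\ \frac12\int_0^1\Big(\chi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq,
\]
where $\zeta$ ranges over positive, concave, nonincreasing functions. For $p\ge3$, set
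\begin{equation}\label{eq:ep}
e_p(\kappa)=\cE_p(1-\kappa),\qquad\cE_p(\phi)=\sup_{b\in\R}\cQ\big(\phi^2a_p(b)^2q^p+\chi_{b,p}\big).
\end{equation}

For $p=2$, the scalar $\phi$ is replaced by a spectrum. Let $H_\chi$ be the centered Gaussian process on $\Sp^{d-1}$ with covariance $\chi(\ip{u,u'})$. Let $\phi:[-1,1]\to\R$ be odd and a uniform limit of dyadic step functions, left-continuous on $(0,1]$. With $s_i=(2i-1-d)/d$, put
\[
\cQ(\chi;\phi)=\lim_{d\to\infty}\E\max_{u\in\Sp^{d-1}}\Big\{\sum_i\phi(s_i)u_i^2+d^{-1/2}H_\chi(u)\Big\}.
\]
This limit exists and is determined by the multi-species Parisi formula of \cite{BS22} (Lemma~\ref{lem:e}). Let $\|\phi\|$ be the $L^2$-norm for the uniform law on $[-1,1]$. Let $\phi_0$ be the increasing map from that law to the semicircle law of variance one. Set
\begin{equation}\label{eq:e2}
e_2(\kappa)=\inf_{\|\phi-\phi_0\|\le\kappa}\cE_2(\phi),\qquad\cE_2(\phi)=\sup_{b\in\R}\cQ\big(\chi_{b,2};\,a_2(b)\phi/\sqrt2\big).
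\end{equation}
Finally, with $G\sim\cN(0,1)$ independent of $\xi$, define
\[
F(\nu,\eta)=\big(\E(1-\xi\nu-\eta G)_+^2\big)^{1/2}.
\]

\subsection{Main result at integer exponents}

\begin{theorem}[Exact error and margin]\label{thm:crit}
Let $p\ge2$ be an integer and suppose that $p!\,n/d^p\to\gamma\in(0,\infty)$. The convex problem
\begin{equation}\label{eq:scalar}
R_*=\min_{\nu\in\R,\ \eta\ge0}\ \max_{\kappa\in[0,1]}\ \frac{F(\nu,\eta)-\kappa\eta/\sqrt\gamma}{e_p(\kappa)}
\end{equation}
has a unique minimizer $(\nu_*,\eta_*)$, and $\nu_*>0$. In probability over the data set,
\[
\sqrt{d/n}\;\vn{\hat f}\to R_*,\qquad
\mathrm{Law}_x\big(f^\star(x)\hat f(x)\big)\Rightarrow\cN(\nu_*,\eta_*^2),\qquad
\Err(\hat f)\to\Phi(-\nu_*/\eta_*),
\]
where the last limit is $0$ if $\eta_*=0$. The same limits hold for every sequence of interpolators of norm $(1+o_{\PP}(1))\vn{\hat f}$.
\end{theorem}

An overview of the proof is given in Section~\ref{sec:overview}, and the details are in the appendices.

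\paragraph{Independence of the ground truth} Problem~\eqref{eq:scalar} involves neither $h$ nor $k$. The network learns every ground truth equally well, and its whole limiting error comes from fitting the noise. In contrast, inner-product kernels with $n\asymp d^p$ samples capture at most the polynomial part of degree $p$ of the target \cite{GMMM21,XHM22}.

\paragraph{Multiple descent} The formula shows that the learning curve has infinitely many peaks.

\begin{corollary}\label{cor:peaks}
The limiting error in Theorem~\ref{thm:crit} tends to $0$ as $\gamma\to0$ and as $\gamma\to\infty$. It is positive for all $\gamma$ if $e_p(1)<e_p(0)$, and zero for all $\gamma$ otherwise. The strict inequality holds for every even $p$.
\end{corollary}

\subsection{Main result between integer exponents}

The same proof covers the sample sizes between the peaks.

\begin{theorem}[Benign overfitting]\label{thm:between}
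Let $p\ge2$. Suppose that $n/d^{p-1}\to\infty$, $n/d^p\to0$ and $n\ge d^{1+c}$ for some $c>0$. Then the limits in Theorem~\ref{thm:crit} hold with
\[
\nu_*=1-2\sigma,\qquad\eta_*=0,\qquad R_*=2\sqrt{\sigma(1-\sigma)}\,/\,e_p(0).
\]
In particular, $\Err(\hat f)\to0$ and $\hat f(x)-\E[y\mid x]\to0$ in probability.
\end{theorem}

We refer to this as the case $\gamma=0$. Every sequence with $d^{1+c}\le n\le d^{1/c}$ has a subsequence covered by one of the two theorems.

\subsection{Discussion of the assumptions in Theorems~\ref{thm:crit} and \ref{thm:between}}

\paragraph{Data distribution} We use both the Hermite expansion and the rotation invariance of Gaussian inputs. The constant flip rate makes the limiting problem two-dimensional. We do not treat flip rates that depend on the input.

\paragraph{Asymptotics and optimization} The theorems give limits without rates. They concern networks whose margin is asymptotically maximal. We do not claim that an efficient algorithm finds such a network.

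\subsection{Comparison with bounds relying on Gaussian equivalence}

Universality theorems for empirical risk minimization \cite{MS22} replace features by Gaussian ones when every predictor under consideration has a nearly Gaussian output. The relevant ball of networks violates this condition: its radius $\sqrt{n/d}$ diverges, so it contains approximations of every function of finitely many directions. Rademacher bounds do apply to this ball, but at this radius they are of order one. We show that Gaussian equivalence holds for \emph{differences} of networks, after partitioning the ball and conditioning on a few directions.

\section{Proof overview}\label{sec:overview}

Put $M=\sqrt{n/d}$. Let $\dist(f)$ be the bounded-Lipschitz distance between the law of $f^\star(x)f(x)$ and $\cN(\nu_*,\eta_*^2)$, with test functions that are $1$-Lipschitz and bounded by $1$. As in \cite{KZSS21,WDY22,SDY22}, the argument has two halves. Both hold under the assumptions of either theorem.

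\begin{proposition}[Localization]\label{prop:loc}
$\vn{\hat f}\le(R_*+o_{\PP}(1))M$.
\end{proposition}

\begin{proposition}[Uniform convergence]\label{prop:uc}
If $R<R_*$, then w.h.p.\ no interpolator has norm at most $RM$. For every $\eps>0$ there is $R>R_*$ such that w.h.p.\ all interpolators of norm at most $RM$ satisfy $\dist(f)<\eps$.
\end{proposition}

\paragraph{Notation} ``W.h.p.'' means with probability tending to one. Constants $C,c$, and those in $\lesssim$, do not depend on $n$ or $d$. We write $|\cdot|$ for the Euclidean norm and $\cB=\{f:\vn f\le1\}$. For functions, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\ip{\cdot,\cdot}$ refer to $\cN(0,I_d)$.

The projection onto Hermite degree $j$ is $\Pi_j$, and we identify its range isometrically with the symmetric $j$-tensors. The range of $\Pi_p$ has dimension $N\sim d^p/p!$. For $\theta=(u,b)/\sqrt{1+b^2}$ with $|u|=1$, we have $\Pi_j\rr_\theta=a_j(b)u^{\otimes j}$. We call $u$ the direction of $\theta$; at the two poles it is arbitrary. Finally, $W$ is the isonormal Gaussian process on $L^2$, and $W_p$ is the Gaussian tensor with $W(\Pi_pf)=\ip{W_p,f}$.

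\subsection{Preliminary step 1: decomposition of the ball}

For $g\in L^2$ and a $\sigma$-field $\cC$, define
\[
\df(g\mid\cC)=\E\Big|\E[e^{ig}\mid\cC]-\exp\big(i\E[g\mid\cC]-\tfrac12\mathrm{Var}[g\mid\cC]\big)\Big|.
\]
This quantity is $3$-Lipschitz in $g\in L^2$. A sequence of $L^2$-bounded classes $\cG$ is \emph{conditionally Gaussian given $\cC$} if
\[
\sup_{g_1,\dots,g_j\in\cG}\df\Big(\sum_at_ag_a\ \Big|\ \cC\Big)\to0\quad\text{for every fixed $j$ and }t\in\R^j .
\]

\begin{proposition}\label{prop:dec}
Fix $R,A>0$ and let $n/d\to\infty$. The ball $RM\cB$ can be split into at most $\exp((CR^2/A^2+o(1))n)$ parts of $L^2$-diameter at most $A$, with $C$ universal, so that the following holds uniformly over the parts $\cF$. The class $\cF-\cF$ is conditionally Gaussian given a finite partition $\cC$ of $\R^d$. The cells of $\cC$ have probability at least $1/\log d$. They depend only on the projection $x_V$ onto a subspace $V$ of dimension at most $\log d$.
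\end{proposition}

\subsection{Preliminary step 2: the localized Gaussian width}

For a polynomial $g$ and a subspace $V$, let $P$ be the projection onto $V^\perp$ and put
\[
[g]_V=\big(\E\tr(P\nabla^2g\,P)^4\big)^{1/4},\qquad[g]=[g]_{\{0\}} .
\]
This seminorm controls the distance from Gaussianity (Lemma~\ref{lem:clt}).

\begin{proposition}\label{prop:width}
Fix $\rho\ge0$ and $\eps>0$, and let $d$ be even. There are a constant $C$, a sequence $\delta_d\to0$ and probability measures $\pi$ on $\{\pm1\}\times\Sp^d$ with the following property. Let $\cK$ be the convex set of networks $g=\int s\,\rr_\theta\,d\mu(s,\theta)$, with $\mu$ a probability measure, such that
\begin{itemize}
\item[(K1)] $d\mu/d\pi\le e^{Cd}$ and $\|\int uu^\top d\mu\|_F\le d^{-1/4}$;
\item[(K2)] $\|g\|_2\le(\rho+\eps)\sqrt{d/N}$;
\item[(K3)] $\|g-g_0\|_2+[g_0]\le\delta_d\sqrt{d/N}$ for some $g_0$ in the range of $\Pi_p$.
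\end{itemize}
Then, for large $d$,
\[
d^{-1/2}\,\E\sup_{g\in\cK}W(g)\ \ge\ \min_{\kappa\in[0,1]}\{e_p(\kappa)+\kappa\rho\}-\eps .
\]
\end{proposition}

\subsection{Proof sketch}

Write $f=\nu f^\star+g$ with $\|g\|_2=\eta$. For Gaussian features, interpolation is possible when the Gaussian width of the admissible $g$ exceeds $\sqrt nF(\nu,\eta)$. Hermite degrees below $p$ span too few dimensions to contribute to this width. Degrees above $p$ contribute at no cost in $L^2$-norm. In degree $p$, we bound a fraction $\kappa$ of the process by Cauchy--Schwarz and the rest by a maximum over neurons. For $\vn g\le RM$, this bounds the width by
\[
\sqrt n\,\big(Re_p(\kappa)+\kappa\eta/\sqrt\gamma\big).
\]
Proposition~\ref{prop:width} shows that the best such bound is attained by nearly Gaussian networks, which leads to \eqref{eq:scalar}. Proposition~\ref{prop:dec} lets us show that no other network does better.

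\paragraph{Novelty of the proofs and borrowed ideas} The main new steps are Propositions~\ref{prop:dec} and \ref{prop:width}. The first is inspired by the regularity decomposition for finitely many polynomials in \cite{DS14}; here a whole ball must be decomposed at small entropy cost. The second is a quantitative form of disorder chaos \cite{Cha14}, and is related to the existence of many nearly orthogonal ground states \cite{HS23}. Lemma~\ref{lem:swap} follows the free energy approach to universality of \cite{MS22}. Lemma~\ref{lem:pin} is a variant of the pinning lemma \cite{Mon08,RT12}. Lemma~\ref{lem:fix} develops the memorization constructions of \cite{Dan20,BELM20}.

\section{Related Work}

\paragraph{Related work on error bounds for interpolators} Tight results for linear $\ell_1$-interpolation appear in \cite{WDY22,SDY22}. General norms and non-Gaussian linear models are studied in \cite{BS26}. For networks, benign overfitting has been proved for nearly orthogonal data \cite{FCB22,KYS23}, and univariate inputs are treated in \cite{KYS23,JVS24}. Multiple descent for kernels is studied in \cite{LRZ20,XHM22}. The closest exact result with learned features that we know is \cite{ETZK25}. It concerns quadratic activations at $n\asymp d^2$, where training reduces to nuclear norm regularization. A ReLU neuron has infinitely many Hermite components, and no such reduction is available.

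\paragraph{Related work on proof techniques} We use the comparison theorems of \cite{Gor85,TOH15}. Universality of the maximum $\ell_2$-margin classifier with random features is proved in \cite{MRSS23}. Montanari and Urbani \cite{MU25} replace a two-layer network by a Gaussian process and study its training dynamics with non-rigorous methods from spin glass theory, for $n$ proportional to $d$.

\section{Future work}

\paragraph{Odd exponents} A neuron without bias has no odd Hermite components beyond the linear one. Whether an odd $p$ carries a peak therefore depends on the optimal bias in \eqref{eq:ep}. Corollary~\ref{cor:peaks} reduces this to an explicit inequality, which we have not decided.

\paragraph{Efficient training} Ground states of many spin glasses are believed to be hard to find. It would be interesting to know whether gradient descent obeys \eqref{eq:scalar} with $\cQ$ replaced by an algorithmic threshold.

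\section{Conclusion}

We have determined the limiting error and margin of maximum-margin two-layer ReLU networks under random label flips, at all polynomial sample sizes with exponent above one. The error vanishes between integer powers of the dimension and has a peak at every even power, with a profile given by \eqref{eq:scalar}.

\appendix

\section{Preliminary technical tools}

\subsection{Gaussian processes}

We use the following standard facts; see \cite{Ver18} for the first two.

\paragraph{Dudley} Suppose that $\|X_\theta-X_{\theta'}\|_{\psi_2}\lesssim|\theta-\theta'|$ on a unit sphere of dimension $O(d)$, and let $\delta\le1$. Then
\begin{equation}\label{eq:dudley}
\E\sup_{|\theta-\theta'|\le\delta}|X_\theta-X_{\theta'}|\lesssim\sqrt{\delta d},\qquad\text{and}\quad\E\sup_\theta|X_\theta|\lesssim\sqrt{\delta d}\ \text{ if }\ \sup_\theta\|X_\theta\|_{\psi_2}\lesssim\delta .
\end{equation}
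This applies to the Rademacher process $n^{-1/2}\sum_i\epsilon_i\rr_\theta(x_i)$, and to $W(S\rr_\theta)$ for any linear contraction $S$ of $L^2$. Since $\rr_\theta$ is $1$-Lipschitz, $\|\Pi_{>D}\rr_\theta\|_2\le D^{-1/2}$. Integrating over a $\delta$-cap around the maximizer, with $d\theta$ the uniform law, gives
\begin{equation}\label{eq:soft}
\frac1{\beta\sqrt d}\,\E\log\int e^{\beta\sqrt d\,X_\theta}d\theta\ \ge\ \E\max_\theta X_\theta-C\Big(\sqrt\delta+\frac{\log(3/\delta)}\beta\Big)\sqrt d .
\end{equation}
The same holds on products of spheres.

\paragraph{Sudakov} A subset of a Hilbert space with Gaussian width $w$ splits into at most $\exp(Cw^2/\delta^2)$ sets of diameter at most $\delta$.

\paragraph{Gordon \cite{Gor85}} Let $X,Y$ be centered Gaussian processes with $\E X_{st}X_{s't'}\ge\E Y_{st}Y_{s't'}$, and with equality whenever $s=s'$. For deterministic $a_{st}$, the variable $\min_s\max_t(X_{st}+a_{st})$ stochastically dominates $\min_s\max_t(Y_{st}+a_{st})$.

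\paragraph{CGMT \cite{TOH15}} Let $\cK\subset L^2$ be compact, convex and finite-dimensional. Let $W^1,\dots,W^n$ be independent copies of $W$, and let $\mathbf G\sim\cN(0,I_n)$ be independent of $W$. For $v\in\R^n$ and $t>0$,
\begin{equation}\label{eq:cgmt}
\PP\Big(\min_{g\in\cK}\big|(v-(W^i(g))_i)_+\big|>t\Big)\le2\,\PP\Big(\min_{g\in\cK}\big\{|(v-\|g\|_2\mathbf G)_+|-W(g)\big\}\ge t\Big).
\end{equation}

\subsection{Gaussian approximation}

For $1\le a<j$, let $\Mat_{j,a}(g)$ be the $d^a\times d^{j-a}$ unfolding of the tensor $\Pi_jg$, with $P$ applied to its first row index and its first column index.

\begin{lemma}\label{lem:clt}
If $g$ is a polynomial of degree at most $D$ with $\|g\|_2\le A$, then
\[
\df(g\mid x_V)\le C_D\sqrt{A\,[g]_V},\qquad[g]_V^2\le C_DA\max_{j,a}\|\Mat_{j,a}(g)\|_{\rm op}.
\]
\end{lemma}

\begin{proof}
Consider a smooth function of a standard Gaussian vector, with variance $v$. Let $k_1$ and $k_2$ be the $L^4$-norms of its gradient and of the operator norm of its Hessian. By \cite[Theorem 2.2]{Cha09}, its law is within $2\sqrt5k_1k_2/v$ in total variation of the normal law with the same mean and variance. The two characteristic functions at $1$ also differ by at most $v$, and hence by at most $C\sqrt{k_1k_2}$. Apply this given $x_V$, and use H\"older's inequality and hypercontractivity. This proves the first bound.

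By the product formula for Hermite polynomials, the Hermite coefficients of $(P\nabla^2gP)^2$ are linear combinations, with weights depending on $D$, of symmetrizations of the products $\Mat_{j,j-a}(g)\Mat_{j',a}(g)$. Each product has Frobenius norm at most $A\|\Mat_{j,j-a}(g)\|_{\rm op}$. The second bound follows, since $[g]_V^4=\E\|(P\nabla^2gP)^2\|_F^2$.
\end{proof}

For a nonnegative process $X$ indexed by a probability space $(\cT,\pi)$, with independent copies $X_i$, put
\[
\mathsf F(X)=-\frac1{\beta n}\,\E\log\int\exp\Big(-\beta\sum_{i\le n}X_i(t)\Big)d\pi(t).
\]

\begin{lemma}\label{lem:swap}
For all $\beta,B,\eps>0$ there are $J$ and $\delta>0$ with the following property. Suppose that $\E(X(t)-B)_+\le\eps$ and $\E(X'(t)-B)_+\le\eps$ for all $t$, and that
\[
\big|\E e^{-\beta\sum_{a\le j}X(t_a)}-\E e^{-\beta\sum_{a\le j}X'(t_a)}\big|\le\delta\quad\text{for all }j\le J\text{ and }t_1,\dots,t_j .
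\]
Then $|\mathsf F(X)-\mathsf F(X')|\le3\eps$.
\end{lemma}

\begin{proof}
Replace the copies one at a time and condition on the others. It suffices to show that $|\E\log S-\E\log S'|\le3\beta\eps$, where $S=\int e^{-\beta X}d\mu$, $S'=\int e^{-\beta X'}d\mu$, and $\mu$ is any probability measure. By Jensen's inequality, replacing $\log S$ by $\log\max(S,e^{-\beta B})$ changes its mean by at most $\beta\eps$, and likewise for $S'$. Approximate this continuous function on $[0,1]$ within $\beta\eps/4$ by a polynomial, and let $J$ be its degree. The first $J$ moments of $S$ and $S'$ differ by at most $\delta$, so a small $\delta$ suffices.
\end{proof}

\subsection{Properties of $e_p$ and of the scalar problem}

We call the argument $\phi$ of $\cE_p$ a \emph{filter}. For $p\ge3$, put $\phi_0=1$ and $T_\phi=\phi W_p$. For $p=2$, put $T_\phi=\sqrt{d/2}\sum_i\phi(s_i)v_iv_i^\top$, where $v_i$ are the eigenvectors of $W_2$ in increasing order of eigenvalue. Define
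\[
W_\phi(f)=\ip{T_\phi,f}+W(\Pi_{>p}f).
\]
The pair $(W_p,T_\phi)$ has a rotation-invariant law, and $\E T_\phi=0$. Moreover, with limits in $L^1$,
\begin{equation}\label{eq:T}
\frac{\ip{T_\phi,T_\psi}}N\to\ip{\phi,\psi},\qquad\frac{\|W_p-T_{\phi_0}\|_2^2}N\to0,\qquad\|\ip{T_\phi,f}\|_{\psi_2}\lesssim\|\phi\|_\infty\|f\|_2 .
\end{equation}
For $p\ge3$ this is immediate. For $p=2$ it follows from the semicircle law, the identity $\tr T_\phi=0$, and concentration on $SO(d)$.

\begin{lemma}\label{lem:e}
The limit $\cQ(\chi;\phi)$ exists, and $d^{-1/2}\E\sup_\theta|W_\phi(\rr_\theta)|\to\cE_p(\phi)$. For $p\ge2$ and $\kappa\ge0$, we have $\inf_{\|\phi-\phi_0\|\le\kappa}\cE_p(\phi)=e_p(\min(\kappa,1))$. The function $e_p$ is positive, convex, continuous and nonincreasing, with
\[
e_p(0)=\sup_b\cQ(\chi_{b,p-1}),\qquad e_p(1)=\sup_b\cQ(\chi_{b,p}).
\]
\end{lemma}

\begin{proof}
For polynomial $\chi$, \cite[Theorem 1]{CS17} gives $d^{-1/2}\E\max H_\chi\to\cQ(\chi)$. Now let $\phi$ have $L$ equal steps, and fix the squared norms $w_l$ of the corresponding blocks of $u$. The restriction of $H_\chi$ is a multi-species spherical model with covariance $\chi(\sum_lw_lq_l)$, which is convex on $[0,1]^L$. By \cite{BS22}, the free energy of such a model converges at every temperature. By \eqref{eq:soft}, so does its normalized maximum. A finite net of vectors $w$, \eqref{eq:dudley} and Gaussian concentration give the existence of $\cQ(\chi;\phi)$. It is $1$-Lipschitz in $\|\phi\|_\infty$, so the limit exists for all filters.

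Adding $\chi_1$ to $\chi$ changes the normalized maxima by at most $\sqrt{\chi_1'(1)}$, by the Sudakov--Fernique inequality. The same holds for $\cQ$: replace $\zeta$ by $\min(\zeta,\chi_1'(1)^{-1/2})$. Hence $\chi$ need not be a polynomial. A finite net of biases, \eqref{eq:dudley} and concentration now give the limit $\cE_p(\phi)$.

It follows that $\cE_p$ is convex and even, so it is smallest at $0$. As $\|\phi_0\|=1$, we obtain the formula for the infimum, convexity, monotonicity and the value of $e_p(1)$. Positivity follows from $\cQ(\chi)\ge\int\sqrt{\chi''}$. For $p=2$, the value of $e_2(0)$ follows from $\E\|W_2-T_{\phi_0}\|_{\rm op}=o(\sqrt d)$.

Only the continuity of $e_2$ at $0$ remains. Let $\bar\phi$ be the average of $\phi$ over $L$ equal dyadic intervals. Convexity and invariance under permutations of coordinates give $\cE_2(\phi)\ge\cE_2(\bar\phi)$. If $\|\phi-\phi_0\|\le\kappa$, then $\|\bar\phi-\phi_0\|_\infty\le\sqrt L\kappa+o_L(1)$. Let $\kappa\to0$ and then $L\to\infty$.
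\end{proof}

Write $F_*=F(\nu_*,\eta_*)$ and $F_0=F(1-2\sigma,0)=2\sqrt{\sigma(1-\sigma)}$.

\begin{lemma}\label{lem:scalar}
Problem \eqref{eq:scalar} has a unique minimizer, and $\nu_*>0$. For every $\gamma\ge0$ the following hold.
\begin{itemize}
\item[(a)] There is $\kappa_*\in[0,1]$ such that $F(\nu,\eta)-c_*\eta\ge R_*e_p(\kappa_*)$, with equality exactly at $(\nu_*,\eta_*)$. Here $c_*=\kappa_*/\sqrt\gamma$ if $\gamma>0$, and $\kappa_*=c_*=0$ if $\gamma=0$.
\item[(b)] For each $\eps>0$ there is $\rho\ge0$ with $R_*\rho\sqrt\gamma\le\eta_*$ and $R_*\min_\kappa\{e_p(\kappa)+\kappa\rho\}\ge F_*-\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $F$ is convex, coercive and nondecreasing in $\eta$. If it is affine on a segment, the variables $(1-\xi\nu-\eta G)_+$ at the two endpoints are proportional. This forces $\eta=0$ and $|\nu|\ge1$. Since $F(\cdot,0)$ is minimized only at $1-2\sigma$, each function $F-c\eta$ has at most one minimizer. For $\gamma=0$ this proves (a), and (b) holds for large $\rho$ by continuity of $e_p$.

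Let $\gamma>0$. The choice $\kappa=0$ shows that \eqref{eq:scalar} is coercive and that $R_*>0$. The function $F-\kappa\eta/\sqrt\gamma-R_*e_p(\kappa)$ is convex in $(\nu,\eta)$ and concave in $\kappa$, with min-max value $0$. The minimax theorem gives $\kappa_*$ for which its infimum is $0$. Every minimizer of \eqref{eq:scalar} attains this infimum, which proves uniqueness and (a). Since $\partial_\nu F(0,\eta_*)<0$, we have $\nu_*>0$. For (b), take $\rho=\eta_*/(R_*\sqrt\gamma)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:crit} and \ref{thm:between}}

Propositions~\ref{prop:loc} and \ref{prop:uc} give $\vn{\hat f}/M\to R_*$. They also give $\dist(f)\to0$ for all interpolators of norm $(R_*+o_{\PP}(1))M$. The law $\cN(\nu_*,\eta_*^2)$ has no atom at $0$, so the error converges as claimed. It remains to prove the two propositions. The auxiliary results are proved in Appendix~\ref{app:tech}.

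\subsection{Proof of Localization Proposition~\ref{prop:loc}}

After a rotation, $f^\star$ depends on the first $k$ coordinates. Let $x'$ consist of the last $d'$ coordinates, where $d'\in\{d-k,d-k-1\}$ is even. Then $x'$ is independent of $(\xi,y)$. Fix $\eps\in(0,1)$ and take $\rho$ from Lemma~\ref{lem:scalar}(b). Let $\cK$ be the class of functions of $x'$ given by Proposition~\ref{prop:width}, and put $\cK'=R_*M\cK$. Constants in $\lesssim$ and $O(\eps)$ do not depend on $\eps$.

\paragraph{Step 1: the Gaussian model.} Put $Z_i(g)=\E g+W^i(g-\E g)$. On $\cK'$ we have $\E g=o(1)$ and $\|g\|_2\le\eta_*+O(\eps)$. Also, $\E\sup_{\cK'}W\ge\sqrt n(F_*-O(\eps))$, and this supremum has bounded variance. The processes $y_iW^i$ are independent copies of $W$, independent of $\xi$.

Apply \eqref{eq:cgmt} with $v_i=1-\xi_i\nu_*$ to the convex hull of a finite subset of $\cK'$ with almost the same width. By the law of large numbers and the monotonicity of $F$ in $\eta$, w.h.p.\ there is $g\in\cK'$ with
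\begin{equation}\label{eq:gfit}
\frac1n\sum_i\big(1-\xi_i\nu_*-y_iZ_i(g)\big)_+^2\lesssim\eps^2 .
\end{equation}
By Chevet's inequality, also $\sup_\theta\sum_iZ_i(\rr_\theta)^2\lesssim n$ w.h.p.

\paragraph{Step 2: sampling neurons.} Let $\mu$ be the measure associated with $g$. Draw $m=\lceil M^2/\eps^2\rceil$ independent pairs $(s_l,\theta_l)$ from $\mu$, and set $\tilde g=\frac{R_*M}m\sum_ls_l\rr_{\theta_l}$. Put $\omega=1/m+d^{-1/2}$, which is polynomially small in $d$. In expectation over the draw, $\frac1n\sum_iZ_i(\tilde g-g)^2\lesssim\eps^2$ and
\begin{equation}\label{eq:samp}
\begin{gathered}
\|\tilde g-g\|_2^2\lesssim1,\qquad\|\Pi_{>D}(\tilde g-g)\|_2^2\lesssim1/D,\\
\Big\|\frac1m\sum_lu_lu_l^\top\Big\|_F^2\lesssim\omega,\qquad[\Pi_{\le D}(\tilde g-g)]^4\le C_D\,\omega .
\end{gathered}
\end{equation}
For the last bound, write $\nabla^2\Pi_{\le D}\rr_{\theta_l}=h_l(x)u_lu_l^\top$, where $\E_xh_l^4\le C_D$. Symmetrization bounds the expectation by $48(R_*M/m)^4\sum_{l,l'}\E\,h_l^2h_{l'}^2\ip{u_l,u_{l'}}^2$, and (K1) applies. By Markov's inequality, with probability at least $\frac12$ all five bounds hold with their constants multiplied by $10$.

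Let $\cT$ be the deterministic set of $m$-tuples that satisfy \eqref{eq:samp}, with these constants, for some $g\in\cK'$. Let $D\to\infty$ slowly enough. By (K3) and Lemma~\ref{lem:clt}, the networks indexed by $\cT$ are then conditionally Gaussian given the trivial $\sigma$-field. Their Lipschitz constants are $O(M\omega^{1/4})$. By Gaussian concentration, $\PP(|\tilde g|>M/\log^2n)=o(1/n)$ uniformly on $\cT$.

\paragraph{Step 3: universality.} Equip $\cT$ with $\pi^{\otimes m}$ conditioned on $\cT$, and put
\[
X=(1-\xi\nu_*-y\tilde g(x'))_+^2+n\one\{|\tilde g(x')|>M/\log^2n\},\qquad X'=(1-\xi\nu_*-yZ(\tilde g))_+^2 .
\]
By (K1), \eqref{eq:gfit} and Step 2, w.h.p.\ the tuples with $\frac1n\sum_iX_i'\lesssim\eps^2$ have measure at least $\frac12e^{-Cdm}\ge e^{-Kn}$, for some $K=K(\eps)$. On the complementary event, Jensen's inequality bounds the random free energy by the average of $\frac1n\sum_iX_i'$ over $\cT$, which is bounded in $L^2$. With $\beta=K/\eps^2$, we get $\mathsf F(X')\lesssim\eps^2$ for large $d$.

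The variables $\tilde g(x')$ and $Z(\tilde g)$ have equal second moments and asymptotically equal laws. Hence $\E(\tilde g^2-B)_+=\E(Z(\tilde g)^2-B)_++o(1)$, uniformly on $\cT$. So Lemma~\ref{lem:swap} applies with accuracy $\eps^2$ and a large fixed $B$. It gives
\[
\E\inf_{\cT}\frac1n\sum_iX_i\le\mathsf F(X)\lesssim\eps^2 .
\]
With probability $1-O(\eps)$, some $\tilde g$ thus has $\frac1n\sum_iX_i\le\eps$. None of the indicators is active for this $\tilde g$.

\paragraph{Step 4: exact interpolation.} Choose a fixed finite network $\tilde h$ on $\R^k$ with $\|\tilde h-h\|_2\le\eps$, and put $f=\nu_*\tilde h+\tilde g$. Then $\vn f\le R_*M+O(1)$. With probability $1-O(\eps)$, the residuals $v_i=y_i(1-y_if(x_i))_+$ satisfy $|v|\lesssim\sqrt{\eps n}$ and $|v|_\infty\le2M/\log^2n$. Lemma~\ref{lem:fix} fits them with a network of norm $O(\sqrt\eps M)$. Adding it to $f$ gives an interpolator. Let $\eps\to0$. \qed

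\subsection{Proof of Uniform Convergence Proposition~\ref{prop:uc}}

Let $\eps\ge0$, and call $(\nu,\eta)$ \emph{far} if $|\nu-\nu_*|+|\eta-\eta_*|\ge\eps/2$. Let $\Delta$ be the infimum of $F-c_*\eta-R_*e_p(\kappa_*)$ over far points. By Lemma~\ref{lem:scalar}(a) and convexity, $\Delta>0$ if $\eps>0$. Suppose that
\[
\Gamma:=(R_*-R)e_p(\kappa_*)+\eps\Delta/4>0 .
\]
We show that w.h.p.\ no interpolator in $RM\cB$ has $\dist(f)\ge\eps$. The cases $\eps=0$ and $\eps>0$ give the two claims.

Symmetrization, contraction and \eqref{eq:dudley} give
\[
\E\sup_{f\in RM\cB}\Big\{\E(1-yf(x))_+-\frac1n\sum_i(1-y_if(x_i))_+\Big\}\lesssim R .
\]
Moreover, $\E(1-yf(x))_+\ge\sigma\|f\|_1$. By Markov's inequality it therefore suffices to treat, for each fixed $L\ge1$, the class
\[
\cF_0=\{f\in RM\cB:\ \|f\|_1\le L,\ \dist(f)\ge\eps\}.
\]

\paragraph{Choice of constants.} Fix a small $\delta>0$. If $\kappa_*>0$, choose a filter with $\|\phi-\phi_0\|\le\kappa_*$ and $\cE_p(\phi)\le e_p(\kappa_*)+\delta$. If $\kappa_*=0$, take $\phi=\phi_0$ and read $T_\phi$ as $W_p$ below. Choose $T$ with $(1+\|\phi\|_\infty)(L/T)^{1/8}\le\delta$.

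Put $\ell(t)=\min\{(1-t)_+,B\}$ and $F_B(\nu,\eta)^2=\E\,\ell(\xi\nu+\eta G)^2$. As $B\to\infty$, $F_B\to F$ locally uniformly. Also, $F_B\ge\sqrt{\sigma/2}\min(|\nu|,B)$. We can thus fix $B\ge1$ such that
\begin{equation}\label{eq:FB}
F_B(\nu,\eta)-c_*\eta\ge R_*e_p(\kappa_*)+\Delta\one\{(\nu,\eta)\text{ far}\}-\delta\qquad(\nu\in\R,\ \eta\le T).
\end{equation}
Put $\lambda=B/\delta$, $\delta'=\delta/\lambda$ and $\hat\ell(f)=\frac1n\sum_i\ell(y_if(x_i))$. We prove that
\begin{equation}\label{eq:goal}
\liminf_d\ \lambda\,\E\inf_{\cF_0}\hat\ell\ \ge\ \Gamma-O(\delta).
\end{equation}
For small $\delta$, the bounded differences inequality then gives $\inf_{\cF_0}\hat\ell>0$ w.h.p., which is the claim.

\paragraph{Step 1: reduction to one part.} By Lemma~\ref{lem:net}, at a cost of $\delta'$ we may replace $\cF_0$ by a deterministic set of at most $e^{Kn}$ networks in $RM\cB$, each within $L^2$-distance $\delta'$ of $\cF_0$. Split this set by Proposition~\ref{prop:dec}. The minimum of $\hat\ell$ over each part has bounded differences $B/n$. Hence the expected overall minimum is at least the smallest expected minimum over a part, less $CBR/A+o(1)$. Choose $A$ with $CBR/A\le\delta'$.

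It now suffices to prove the bound in \eqref{eq:goal} for an arbitrary sequence of parts $\cF$, along some further subsequence of any given subsequence. Let $\cC$ and $V$ be the associated partition and subspace. Fix $f_0\in\cF$ and put $\cG=\cF-f_0$.

\paragraph{Step 2: the Gaussian model.} Since $\|f_0\|_1\le L+1$, we can approximate $f_0$ in probability, to any fixed accuracy, by a function $\bar f_0$ with values in a fixed finite set. Apply Lemma~\ref{lem:pin} to $Y=(f^\star,\bar f_0)$. It gives a set $J\subset\cG$ of bounded size and a model $(c,Z,Y')$. Put $S_g=Y_1'(Y_2'+Z_g)$, and let $\xi$ be independent of the model.

Apply Lemma~\ref{lem:swap} with the uniform measure on $\cG$ and $\beta=K/\delta'$. If the rounding and the accuracy in Lemma~\ref{lem:pin} are fine enough, then for large $d$
\begin{equation}\label{eq:univ}
\E\min_{\cF}\hat\ell\ \ge\ \E\min_{g\in\cG}\frac1n\sum_i\ell(\xi_iS_{g,i})-4\delta' .
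\end{equation}
We may also assume that the law of each $S_g$ has distance at least $\eps-2\delta$ from $\cN(\nu_*,\eta_*^2)$.

Let $\Lambda$ be the projection of $L^2$ onto the span of $\{\one_c,\one_cg:c\in\cC,g\in J\}$. Its rank is $O(\log d)$. Put
\[
g^\perp=g-\Lambda g,\qquad\eta_c(g)^2=\E[(g^\perp)^2\mid c],\qquad w_c=\PP(c).
\]
Given $(c,Z_J,Y')$, the process $S_g$ is Gaussian with covariance $\E[g^\perp g'^\perp\mid c]$. Denote its conditional mean by $U_g$. The law of $S_g$ is a mixture of the laws $\cN(U_g,\eta_c(g)^2)$, so
\begin{equation}\label{eq:far}
\PP\big((U_g,\eta_c(g))\text{ is far}\big)\ge\eps/4-\delta .
\end{equation}
Let $\cD$ be the union of the cells with $\eta_c(g)\le T$. Since $\|g\|_1\le2L+2$,
\[
\PP(\cD^c)\le4\,\PP(|Z_g|>T)\lesssim L/T+o(1).
\]
There are at most $d$ possible sets $\cD$. By bounded differences, at a cost of $o(1)$ we may restrict the minimum in \eqref{eq:univ} to those $g$ that share one deterministic $\cD$. Put $\tilde g=\one_{\cD}\,g^\perp$.

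\paragraph{Step 3: Gaussian comparison.} Condition on $(c_i,Z_{J,i},Y'_i,\xi_i)_{i\le n}$. For $v\in\R^n$, let $v_c$ be its restriction to the samples in cell $c$. The choice $v=S_g$ shows that
\[
\lambda\sum_i\ell(\xi_iS_{g,i})\ \ge\ \min_v\max_{|\alpha_c|=\sqrt{nw_c}}\Big\{\lambda\sum_i\ell(\xi_iv_i)+\sum_{c\subset\cD}\ip{\alpha_c,(S_g-v)_c}\Big\}.
\]
Let $G_c$ and the entries of $\mathbf G\in\R^n$ be independent standard normals, independent of $W$. We compare the centered processes
\[
\sum_{c\subset\cD}\Big(\ip{\alpha_c,(S_g-U_g)_c}+\sqrt{nw_c}\,\eta_c(g)G_c\Big)\qquad\text{and}\qquad\sum_{c\subset\cD}\eta_c(g)\ip{\alpha_c,\mathbf G_c}-\sqrt n\,W(\tilde g).
\]
The first covariance minus the second is
\[
\sum_{c\subset\cD}\big(nw_c-\ip{\alpha_c,\alpha_c'}\big)\big(\eta_c(g)\eta_c(g')-\E[g^\perp g'^\perp\mid c]\big)\ge0,
\]
with equality if $g=g'$. So Gordon's inequality applies, with the minimum taken over $(g,v)$. The terms containing $G_c$ contribute $o(n)$.

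Put $t_i=U_{g,i}+\eta_{c_i}(g)\mathbf G_i$. In the second problem, the maximum over $\alpha_c$ is $\sqrt{nw_c}\,|(t-v)_c|$. As $\ell$ is $1$-Lipschitz and $\ell^2\le B\ell$,
\[
\sqrt{nw_c}\,|(t-v)_c|\ \ge\ \Big(nw_c\sum_{i:c_i=c}\ell(\xi_it_i)^2\Big)^{1/2}-\lambda\sum_{i:c_i=c}\ell(\xi_iv_i)-\frac{nw_cB}{4\lambda}.
\]
Within a cell, $\xi t$ is a linear function of the vector $\xi\,(Y_1'Y_2',Y_1',Y_1'Z_J,G)$, whose dimension is bounded. The function $\ell^2$ is bounded and monotone. By the Vapnik--Chervonenkis inequality, $\frac1n\sum_{i:c_i=c}\ell(\xi_it_i)^2$ is therefore within $O(n^{-1/2})$ of $w_c\E[F_B(U_g,\eta_c(g))^2\mid c]$, uniformly in $g$ and in expectation. With Jensen's inequality we obtain
\begin{equation}\label{eq:gordon}
\lambda\,\E\min_g\frac1n\sum_i\ell(\xi_iS_{g,i})\ge\E\min_g\Big\{\E\big[\one_{\cD}F_B(U_g,\eta_c(g))\big]-\frac{W(\tilde g)}{\sqrt n}\Big\}-\delta-o(1).
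\end{equation}

\paragraph{Step 4: bounding the width.} Write
\[
W(\tilde g)=W_\phi(g)-W_\phi(g-\tilde g)+W(\Pi_{<p}\tilde g)+\ip{\Xi,\tilde g},\qquad\Xi=W_p-T_\phi .
\]
We bound the expected suprema of the four terms over $g$.

Since $\E W_\phi(f_0)=0$, Lemma~\ref{lem:e} bounds the first by $R\sqrt n\,(e_p(\kappa_*)+\delta+o(1))$.

For the second, $g-\tilde g=\one_{\cD^c}g+\one_{\cD}\Lambda g$ and $\|\one_{\cD^c}\rr_\theta\|_2\lesssim\PP(\cD^c)^{1/4}$. By \eqref{eq:T}, \eqref{eq:dudley} and the choice of $T$, the part $\one_{\cD^c}g$ contributes $O(\delta\sqrt n)$. The other part lies in a ball of radius $A$ and dimension $O(\log d)$, and contributes $o(\sqrt n)$.

The third term is $O(Ad^{(p-1)/2})=o(\sqrt n)$.

The fourth vanishes if $\kappa_*=0$, so let $\kappa_*>0$, and hence $\gamma>0$. Put $\Xi'=\E_x[\Xi\mid x_{V^\perp}]$. The Gaussian Poincar\'e inequality and rotation invariance give
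\[
\E\|\Xi-\Xi'\|_2^2\le\frac{p\dim V}d\,\E\|\Xi\|_2^2=o(n).
\]
As a function of $x$, $\Xi'$ is independent of the cell. Cauchy--Schwarz within each cell gives
\[
\ip{\Xi',\tilde g}\le\|\Xi\|_2\,\E[\one_{\cD}\,\eta_c(g)].
\]
By \eqref{eq:T}, $\|\Xi\|_2/\sqrt n$ converges in $L^1$ to $\|\phi-\phi_0\|/\sqrt\gamma\le c_*$.

The right-hand side of \eqref{eq:gordon} is thus at least
\[
\min_g\E\big[\one_{\cD}\big(F_B(U_g,\eta_c(g))-c_*\eta_c(g)\big)\big]-Re_p(\kappa_*)-O(\delta)-o(1).
\]
By \eqref{eq:FB} and \eqref{eq:far}, this is at least $\Gamma-O(\delta)-o(1)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:peaks}}

Evaluating \eqref{eq:scalar} at $(1-2\sigma,0)$ gives $R_*\le F_0/e_p(1)$. The choice $\kappa=0$ gives $F_*\le R_*e_p(0)$, so $\eta_*$ is bounded uniformly in $\gamma$. As $\gamma\to\infty$, the inequality $F_*-\eta_*/\sqrt\gamma\le R_*e_p(1)\le F_0$ gives $F_*\to F_0$. As $\gamma\to0$, evaluating at $(1-2\sigma,\gamma^{1/4})$ gives $\limsup R_*\le F_0/e_p(0)$, and again $F_*\to F_0$. In both cases $(\nu_*,\eta_*)\to(1-2\sigma,0)$, so the error tends to $0$.

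If $e_p$ is constant, then \eqref{eq:scalar} minimizes $F$, and $\eta_*=0$. Suppose instead that $e_p(1)<e_p(0)$. For small $\eta>0$ and all $\kappa$,
\[
F_0\,e_p(\kappa)/e_p(1)+\kappa\eta/\sqrt\gamma\ge F_0+c\eta,
\]
whereas $F(1-2\sigma,\eta)=F_0+O(\eta^2)$. Hence $R_*<F_0/e_p(1)$, which rules out $\eta_*=0$.

Let $p$ be even and put $\mathsf h_i=\varphi\,\mathrm{He}_i/\sqrt{i!}$. The Hermite recurrences give $(\mathsf h_i^2+\mathsf h_{i+1}^2)'(b)=-2b\,\mathsf h_{i+1}(b)^2$. For even $i$ it follows that $\mathsf h_i(b)^2+\mathsf h_{i+1}(b)^2\le\mathsf h_i(0)^2\le1$. Pairing consecutive terms, we get for all $b$ and $q\in[0,1)$
\[
\chi_{b,p}''(q)\le\sum_{i\ge p-2}\mathsf h_i(b)^2q^i\le\chi_{0,p-1}''(q).
\]
On some interval $[0,q_0]$ independent of $b$, we also have $\chi_{b,p}''(q)\le2q^{p-1}\le\frac12\chi''_{0,p-1}(q)$. A nearly optimal $\zeta$ for $\cQ(\chi_{0,p-1})$ has $\zeta(q_0)\ge c$, because $\zeta$ is nonincreasing and $\int1/\zeta$ is bounded. Using this $\zeta$ in $\cQ(\chi_{b,p})$ gives $\sup_b\cQ(\chi_{b,p})<\cQ(\chi_{0,p-1})\le e_p(0)$. \qed

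\section{Technical Lemmas}\label{app:tech}

\subsection{Decomposition of the ball: Proof of Proposition~\ref{prop:dec}}

Fix $\delta>0$. For large $d$ we construct at most $\exp((CR^2/A^2+\delta)n)$ parts such that $\df(g\mid\cC)\le\delta$ for all $g\in\delta^{-1}\conv(\cF-\cF)$. The dimension of $V$ and the inverse cell probabilities will be bounded independently of $d$. Letting $\delta\to0$ slowly then proves the proposition. We choose a large $D$, then a small $\delta_1$, and then a small $\tau$.

\paragraph{Step 1: diameter and high degrees.} By \eqref{eq:dudley}, the sets $RM\cB$ and $\Pi_{>D}(RM\cB)$ have widths $O(R\sqrt n)$ and $O(RD^{-1/4}\sqrt n)$. For large $D$, Sudakov's inequality gives $\exp((CR^2/A^2+\delta/2)n)$ parts on which
\[
\|f-f'\|_2\le A,\qquad\|\Pi_{>D}(f-f')\|_2\le\delta^2/9 .
\]

\paragraph{Step 2: the subspace.} For each $f$, fix a representing measure $\mu$ of mass at most $RM$. The matrix $\Sigma=(RM)^{-1}\int uu^\top d|\mu|$ has trace at most $1$, so at most $1/\tau$ of its eigenvalues exceed $\tau$. Round the corresponding eigenvectors to a fixed $\tau$-net of the sphere, and let $V$ be the span of the rounded vectors. Then $P\Sigma P\preceq2\tau I$. There are $e^{O(d)}=e^{o(n)}$ possible subspaces, and we refine the partition according to $V$.

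\paragraph{Step 3: the unfoldings.} Put $\upsilon_a(u)=Pu\otimes u^{\otimes(a-1)}$, so that
\[
\Mat_{j,a}(f)=\int a_j(b)\,\upsilon_a(u)\upsilon_{j-a}(u)^\top d\mu,\qquad|a_j(b)|\le1 .
\]
View a unit tensor $S$ of order $a$ as a $d\times d^{a-1}$ matrix. Then $\ip{\upsilon_a(u),S}^2\le|S^\top Pu|^2$. By Cauchy--Schwarz and Step 2,
\[
\int|\ip{\upsilon_a(u),S}|\,d|\mu|\le RM\sqrt{2\tau}.
\]
Fix a network $f_0$ in the current part, and let $a<j\le D$. The matrix $\Mat_{j,a}(f-f_0)$ has Frobenius norm at most $A$, so at most $A^2/\delta_1^2$ of its singular values exceed $\delta_1$. By the last display, the corresponding left singular vectors lie in
\[
(2RM\sqrt{2\tau}/\delta_1)\conv\{\pm\upsilon_a(u):|u|=1\}.
\]
This set has width at most $C_DR\sqrt{\tau n}/\delta_1$. The same holds for the right singular vectors.

For all $a<j\le D$, record these singular values and vectors to a fine enough fixed accuracy. By Sudakov's inequality there are at most $C'e^{C'\tau n}$ records, where $C'$ does not depend on $\tau$. Choose $\tau$ with $C'\tau\le\delta/4$, and refine the partition according to the record. Within a part, $\|\Mat_{j,a}(f-f')\|_{\rm op}\le3\delta_1$. If $\delta_1$ is small enough, Lemma~\ref{lem:clt} gives $\df(\Pi_{\le D}g\mid x_V)\le\delta/3$ for all $g\in\delta^{-1}\conv(\cF-\cF)$.

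\paragraph{Step 4: the cells.} The first two conditional moments of $\Pi_{\le D}g$ given $x_V$ range over a bounded set of polynomials of degree at most $2D$ on $V$. This set is precompact in $L^2$. Hence a finite partition $\cC$ of $V$ into sets of positive measure, depending only on $\dim V,D,A,\delta$, approximates all these moments as well as we wish. Choose it so that $\df(\Pi_{\le D}g\mid\cC)\le2\delta/3$. By Step 1, $\|\Pi_{>D}g\|_2\le\delta/9$, and so $\df(g\mid\cC)\le\delta$. \qed

\subsection{Nets and pinning}

\begin{lemma}\label{lem:net}
For $R,\delta>0$ and $n\ge d$, there are $K=K(R,\delta)$ and a deterministic set $\mathcal M\subset RM\cB$ of size at most $e^{Kn}$ such that
\[
\E\sup_{f\in RM\cB}\ \min_{f'\in\mathcal M:\ \|f-f'\|_2\le\delta}\ \frac1n\sum_i|f(x_i)-f'(x_i)|\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\delta_1$ be small and $m=\lceil R^2M^2/\delta_1^2\rceil$. By Maurey's sampling argument, each $f$ is close to a network $\frac{RM}m\sum_{l\le m}s_l\rr_{\theta_l}$. The distance is at most $2\delta_1$ in $L^2$ and at most $2\delta_1\|\hat\Sigma\|_{\rm op}^{1/2}$ in the empirical $L^2$-norm. Here $\hat\Sigma$ is the empirical second moment of $(x,1)$, and $\E\|\hat\Sigma\|_{\rm op}\lesssim1$.

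Group these networks by their signs and by the nearest points to the $\theta_l$ in a $\delta_1^2$-net. Split the groups further into sets of $L^2$-diameter $\delta_1$, using Sudakov's inequality. This gives $e^{O(n)}$ sets. Let $\mathcal M$ contain one network from each. Differences within a set lie in $RM\conv\{\rr_\theta-\rr_{\theta'}:|\theta-\theta'|\le2\delta_1^2\}$. By symmetrization, contraction and \eqref{eq:dudley}, their empirical $L^1$-norms exceed their $L^1$-norms by $O(R\delta_1)$, uniformly and in expectation.
\end{proof}

Let $\cG$ be a finite class that is conditionally Gaussian given $\cC$. Draw a cell $c$ with probability $\PP(c)$. Given $c$, let $(Z_g)_{g\in\cG}$ be Gaussian, with the mean and covariance of $(g(x))_{g\in\cG}$ given $x\in c$.

\begin{lemma}\label{lem:pin}
Let $Y=Y_d(x)$ take values in a fixed finite set $\mathcal Y$, and let $\delta>0$. Along a subsequence there are sets $J\subset\cG$ of bounded size, and variables $Y'$ generated from $Z_J$ with independent randomness, such that the following holds for every fixed $j$. For large $d$ and all $g_1,\dots,g_j\in\cG$, the laws of $(Y,g_1,\dots,g_j)$ and $(Y',Z_{g_1},\dots,Z_{g_j})$ are within bounded-Lipschitz distance $\delta$.
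\end{lemma}

\begin{proof}
Consider all subsequences, and all tuples $J$ of fixed length, along which $(Y,J(x))$ converges in law to some $(\bar Y,\bar Z)$. Choose one for which $\sum_a\E\,\PP(\bar Y=a\mid\bar Z)^2$ is within $\delta_1$ of its supremum, which is at most $1$. Choose a continuous probability kernel $\mathsf k$ with $\sum_a\E|\mathsf k(a\mid\bar Z)-\PP(\bar Y=a\mid\bar Z)|\le\delta_1$, and draw $Y'$ from $\mathsf k(\cdot\mid Z_J)$.

Suppose that the claim fails along a further subsequence. By tightness, we may assume that $(Y,J,g_1,\dots,g_j)$ converges in law to $(\bar Y,\bar Z,\bar Z_+)$. Conditional Gaussianity implies that $(Z_J,Z_{g_1},\dots,Z_{g_j})$ converges to $(\bar Z,\bar Z_+)$. By the choice of $J$ and Pythagoras,
\[
\sum_a\E\big(\PP(\bar Y=a\mid\bar Z,\bar Z_+)-\PP(\bar Y=a\mid\bar Z)\big)^2\le\delta_1 .
\]
The two limiting laws are therefore within distance $\delta_1+\sqrt{|\mathcal Y|\delta_1}$. For small $\delta_1$ this is a contradiction.
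\end{proof}

\subsection{The localized width: Proof of Proposition~\ref{prop:width}}

Let $\cS=\R$ if $p\ge3$. If $p=2$, let $\cS$ be the space of odd step functions with $L$ equal steps, where $L$ is a fixed power of two.

\begin{lemma}\label{lem:chaos}
Let $\phi\in\cS$ and $\eps>0$. There are a bounded deterministic sequence $\psi\in\cS$ and a positive measure $\mu$ on $\{\pm1\}\times\Sp^d$, depending on $W$ and using at most two fixed biases, with the following properties. The mass of $\mu$ tends to $1$ in $L^2$, and $\E\|\int uu^\top d\mu\|_F^2=O(1/d)$. For large $d$, the network $g=\int s\,\rr_\theta\,d\mu$ satisfies
\[
\E W_\phi(g)\ge(\cE_p(\phi)-\eps)\sqrt d,\qquad\E\big\|g-\tfrac{\sqrt d}NT_\psi\big\|_2^2=o(d/N).
\]
\end{lemma}

\begin{proof}
Fix a bias $b$ that nearly attains $\cE_p(\phi)$, and write $\rr_u$ for the neuron with direction $u$ and this bias. Put $\bar q=|q|+d^{-1/2}$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$, and let $N_j\asymp d^j$ be the dimension of the spherical harmonics of degree $j$. We have $|Q_j(q)|\le C_j\bar q^{\,j}$. If $q$ is the overlap of two independent uniform points, then $\E Q_j(q)^2=1/N_j$.

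\emph{Step 1: the Hamiltonian.} If $p=2$, we condition on $W_2$ and put
\[
H_0(u)=\ip{T_\phi,\rr_u},\qquad H(u)=W(\Pi_{>2}\rr_u),\qquad p'=3 .
\]
If $p\ge3$, put $H_0=0$ and $p'=p$. Let $H$ be the process $u\mapsto W_\phi(\rr_u)$ with its harmonics of degree below $p$ removed. If the covariance of an isotropic process is $O(|q|^r)$, its harmonic component of degree $j$ has variance at most
\begin{equation}\label{eq:harm}
CN_j\,\E\big[|q|^r|Q_j(q)|\big]\lesssim d^{(j-r)/2}.
\end{equation}
By \eqref{eq:dudley}, the removal therefore changes the expected maximum by $o(\sqrt d)$. In both cases, the covariance of $H$ is $O(\bar q^{\,p'})$.

Let $\ip{\cdot}_\pm$ be the Gibbs measures on $\Sp^{d-1}$ with densities proportional to $\exp(\pm\beta\sqrt d(H_0+H))$. Replace $H$ in them by $e^{-t}H+\sqrt{1-e^{-2t}}H'$, with $H'$ an independent copy, and average over $H'$. Call the resulting probability measures $\mu_\pm$, and put $\bar\mu=\frac12(\mu_+-\mu_-)$. Then
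\[
\E\int\pm(H_0+H)\,d\mu_\pm=\E\ip{\pm(H_0+e^{-t}H)}_\pm .
\]
The mean energy under a Gibbs measure is at least the free energy. By \eqref{eq:soft}, we can fix a large $\beta$ and a small $t>0$ such that, for large $d$,
\begin{equation}\label{eq:energy}
\E\int(H_0+H)\,d\bar\mu\ge(\cE_p(\phi)-\eps)\sqrt d .
\end{equation}

\emph{Step 2: a bound on the Wiener chaos.} Let $\Upsilon$ map the sphere into the unit ball of a Hilbert space, with $|\ip{\Upsilon(u),\Upsilon(u')}|\lesssim\bar q^{\,j}$ for $q=\ip{u,u'}$. We claim that the Wiener chaos components of $\int\Upsilon\,d\mu_\pm$ of orders $m\ge m_0$ in $H$ have total squared norm
\begin{equation}\label{eq:chaos}
O\big(d^{-j/2-m_0(p'/2-1)}\big).
\end{equation}
Write $H(u)=W(\Psi(u))$. The component of order $m$ has squared norm $e^{-2tm}\|\E\nabla^m\ip\Upsilon_\pm\|^2/m!$, where $\nabla$ is the derivative in $W$. Differentiating a Gibbs average over $l$ replicas produces $2l$ signed terms with at most $l+1$ replicas. Hence $\nabla^m\ip\Upsilon_\pm$ is $(\beta\sqrt d)^m$ times a signed sum of at most $2^mm!$ terms
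\[
\ip{\Upsilon(u_1)\otimes\Psi(u_{i_1})\otimes\dots\otimes\Psi(u_{i_m})}_\pm .
\]
The squared norm of the expectation of such a term is the expectation of a product of $m+1$ kernels. Each kernel is evaluated at the overlap of two replicas from \emph{independent} copies of $H$.

The law of a replica, averaged over $H$, is rotation invariant if $p\ge3$. If $p=2$, it is invariant under the orthogonal group of each of the $L$ blocks of eigenvectors. In both cases these overlaps have $\psi_2$-norm $O(d^{-1/2})$. By H\"older's inequality, the expected product is at most $(C(m+1)/d)^{(j+p'm)/2}$. The component of order $m$ thus has squared norm at most
\[
Cd^{-j/2}\big(C(m+1)^Cd^{1-p'/2}\big)^m .
\]
Since $p'\ge3$, these bounds decrease geometrically for $m\le\log^2d$. All higher orders together contribute at most $e^{-2t\log^2d}$. This proves \eqref{eq:chaos}. In particular, $\E\|\int uu^\top d\mu_\pm\|_F^2=O(1/d)$.

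Put $\mathbf m_j=\int u^{\otimes j}d\bar\mu$. The network $\int\rr_u\,d\bar\mu$ has Hermite components $a_j(b)\mathbf m_j$, where $\sum_{j\ge0}a_j(b)^2\le1$.

\emph{Step 3: the case $p=2$.} We have $\mathbf m_0=0$. By \eqref{eq:chaos}, $\E\|\mathbf m_j\|^2=O(d^{-3/2})$ uniformly in $j\ge3$. Similarly, $\mathbf m_2$ differs from $\E[\mathbf m_2\mid W_2]$ by $O(d^{-3/2})$ in mean square. These errors are $o(d/N)$.

By block invariance, $\E[\mathbf m_2\mid W_2]$ acts on each block as a deterministic scalar of size $O(1/d)$. Exchanging each block with its mirror image and replacing $H$ by $-H$ swaps $\mu_+$ and $\mu_-$, so these scalars are odd. Hence $a_2(b)\E[\mathbf m_2\mid W_2]=\frac{\sqrt d}NT_\psi$ for a bounded $\psi\in\cS$.

Finally, $\E[\mathbf m_1\mid W_2]=0$, so $\E|\mathbf m_1|^2=O(1/d)$. We cancel the linear part of the network with two neurons without bias, of total weight at most $2|\mathbf m_1|$. This does not change $W_\phi(g)$. Let $\mu$ consist of these neurons and of $\frac12\mu_\pm$ with signs $\pm$. With \eqref{eq:energy}, all claims follow.

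\emph{Step 4: the case $p\ge3$.} Now $\bar\mu$ is odd in $H$, so it has no chaos components of even order. The joint law of two replicas is rotation invariant. By the Funk--Hecke formula, the first-order component of the density of $\bar\mu$ is $\sum_{j\ge p}\lambda_jH_{(j)}$. Here $H_{(j)}$ is the harmonic component of $H$ of degree $j$, and
\[
\lambda_j=e^{-t}\beta\sqrt d\,\big(1-\E\ip{Q_j(\ip{u_1,u_2})}_+\big)=O(\sqrt d).
\]
For $j<p$, the harmonic component of degree $j$ of the density thus involves only orders $m\ge3$. By \eqref{eq:chaos}, applied to the kernel $Q_j$, its expected squared $L^2$-norm is at most
\[
CN_j\,d^{-j/2-3(p/2-1)}\lesssim d^{5/2-p}\le d^{-1/2}.
\]
Subtract these components from $\bar\mu$, and let $g$ be the resulting network. Let $\mu$ consist of $\frac12\mu_\pm$ and of the correction, with the appropriate signs. The correction has vanishing mass. By Cauchy--Schwarz, its matrix $\int uu^\top$ has expected squared Frobenius norm $O(1/d)$. Moreover, $W_\phi(g)=\int H\,d\bar\mu$, so \eqref{eq:energy} applies.

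The subtraction makes $\mathbf m_j=0$ for $j<p$. It increases no $\|\mathbf m_j\|$, because $q^j$ has nonnegative Gegenbauer coefficients. For $j>p$, \eqref{eq:chaos} with exponent $p+1$ and $m_0=1$ gives $\E\|\mathbf m_j\|^2=O(d^{1/2-p})$, uniformly in $j$. The orders $m\ge3$ contribute $O(d^{3-2p})$ to $\E\|\mathbf m_p\|^2$. Both bounds are $o(d/N)$.

It remains to identify the first-order part of $\mathbf m_p$. Write $H_{(p)}(u)=\ip{S,u^{\otimes p}}$ with $S$ symmetric and traceless. This part equals
\[
\frac{p!\,\lambda_p}{d(d+2)\cdots(d+2p-2)}\,S=(1+o(1))\frac{\lambda_p}NS .
\]
The traceless tensors have codimension $o(N)$. By \eqref{eq:harm}, the Hermite degrees above $p$ contribute $o(1)$ to the variance of $H_{(p)}$. Hence $\E\|S-\phi\,a_p(b)W_p\|^2=o(N)$. The lemma follows with $\psi=\lambda_p\phi\,a_p(b)^2/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
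It suffices to prove the claim with $O(\eps)$ in place of $\eps$, where the constant may depend on $\rho$. Put $\bar w=\min_\kappa\{e_p(\kappa)+\kappa\rho\}$. Choose $\cS$ so that the projection $\phi_1$ of $\phi_0$ onto $\cS$ satisfies $\|\phi_1-\phi_0\|\le\eps$.

Apply Lemma~\ref{lem:chaos} at each point of a fine finite net of the ball $\{\phi\in\cS:\|\phi-\phi_1\|\le1/\eps\}$. For a probability vector $\alpha$ on the net, let $g_\alpha$ and $\psi_\alpha$ be the corresponding convex combinations. Put $w_\alpha=\E W(g_\alpha)/\sqrt d$. By \eqref{eq:T} and Cauchy--Schwarz, uniformly on the ball,
\[
d^{-1/2}\,\E W_\phi(g_\alpha)=w_\alpha+\ip{\phi-\phi_1,\psi_\alpha}+o(1).
\]
The left-hand side and $\cE_p$ are Lipschitz in $\|\phi\|_\infty$, with a constant independent of the net. So for every $\phi$ in the ball, some $\alpha$ makes the right-hand side at least
\[
\cE_p(\phi)-O(\eps)\ge\bar w-\rho\|\phi-\phi_1\|-O(\eps).
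\]
The function $w_\alpha+\ip{\phi-\phi_1,\psi_\alpha}+\rho\|\phi-\phi_1\|$ is linear in $\alpha$ and convex in $\phi$. The minimax theorem gives one $\alpha$ with
\[
w_\alpha-\eps^{-1}(\|\psi_\alpha\|-\rho)_+\ge\bar w-O(\eps).
\]
As $w_\alpha=O(1)$, we get $w_\alpha\ge\bar w-O(\eps)$ and $\|\psi_\alpha\|\le\rho+O(\eps)$.

The unfoldings of $T_{\psi_\alpha}$ have operator norm $O_{\PP}(d^{(p-1)/2})=o_{\PP}(\sqrt N)$. By Lemma~\ref{lem:clt}, $g_\alpha$ therefore satisfies (K2) and (K3) w.h.p., if $\delta_d\to0$ slowly. Divide $g_\alpha$ by $1+\eps$. W.h.p.\ its measure now has mass at most $1$. Complete it to a probability measure by adding neurons with zero bias and uniform signs and directions. The second bound in (K1) holds w.h.p.

To bound the density, average the network over rotations $O\mathsf R_\vartheta O^\top$ of the input. Here $O$ is Haar distributed, $\vartheta$ is uniform on $[\eps^2/2,\eps^2]$, and $\mathsf R_\vartheta$ rotates $d/2$ orthogonal planes by the angle $\vartheta$. This spreads each direction over a band around it, with density at most $(C/\eps^2)^d$. Take $\pi$ uniform over signs, directions and the finitely many biases used. Then the first bound in (K1) holds. The other conditions are convex and rotation invariant, so they are preserved. By \eqref{eq:dudley}, the expected value of $W$ changes by $O(\eps\sqrt d)$.

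We have found a random network $g$ that lies in $\cK$ w.h.p.\ and has $\E W(g)\ge(\bar w-O(\eps))\sqrt d$. Since $0\in\cK$ and $W(g)/\sqrt d$ is uniformly integrable, the proposition follows.
\end{proof}

\subsection{Fitting small residuals}

\begin{lemma}\label{lem:fix}
Let $d\le n\le d^{p+1}$. W.h.p., for every $v\in\R^n$ there is a network with $f(x_i)=v_i$ for all $i$ and
\[
\vn f\le C_p\big(|v|/\sqrt d+|v|_\infty\log n\big).
\]
\end{lemma}

\begin{proof}
W.h.p., $|x_i|^2/d\in[\frac12,2]$ and $|\ip{x_i,x_l}|\lesssim\sqrt{d\log n}$ for all $i\ne l$. Also w.h.p.,
\begin{equation}\label{eq:S4}
\Big\|\sum_{i\in I}x_ix_i^\top\Big\|_F^2\lesssim|I|d^2\quad\text{for all }|I|\le d .
\end{equation}
Indeed, the fourth root of the left-hand side is a $1$-Lipschitz function of the inputs with mean $O((|I|d^2)^{1/4})$. A union bound adds $O(\sqrt{|I|\log n})$, which is smaller. Fix inputs with these properties.

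Suppose that $\max(|v|_\infty,|v|/\sqrt d)=1$. We construct $f$ with $\vn f\lesssim1$ and
\begin{equation}\label{eq:step}
f(x_i)=k_iv_i+O(n^{-10}),\qquad k_i\in[0,1],\qquad\sum_ik_iv_i^2\ge c|v|^2 .
\end{equation}
Subtracting $f$ shrinks $|v|$ by a constant factor and increases $|v|_\infty$ by a factor of at most $1+n^{-9}$. Iterate with rescaling. After $O(\log n)$ steps, the Euclidean norm of the residual is below the initial $|v|_\infty$. Summing the norms over all steps proves the lemma.

\emph{Construction.} Fix a nonzero odd $\varsigma\in C_c^\infty(\R)$ with $|\varsigma|\le1$. Let $\omega$ have a smooth even density, supported in $[-1,1]$ and positive at $0$, and put $\varrho(t)=\frac12\E[\omega\sin(\omega t)]$. Let $L$ be a large even constant. Draw independent $u_1,\dots,u_L\sim\cN(0,I/d)$ and put $\Theta(x)=\prod_j\varsigma(\ip{u_j,x})$. Given these vectors, draw independent signs $\epsilon_i$ with means $\Theta(x_i)$. Define
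\[
f(x)=\E\big[\Theta(x)\varrho(\ip{w,x})\big],\qquad w=\frac1d\sum_lv_l\epsilon_lx_l .
\]

\emph{The signs are almost independent.} Let $i\notin I$ and $1\le|I|\le\log^3n$. Let $\Omega$ be any function of $(\Theta(x_i),\epsilon_i)$ bounded by $1$. We claim that
\begin{equation}\label{eq:bias}
\Big|\E\,\Omega\prod_{l\in I}\epsilon_l\Big|\le d^{-L|I|/7}\le n^{-20|I|}.
\end{equation}
The off-diagonal covariances of $(\ip{u_j,x_l})_{l\in I\cup\{i\}}$ are $O(\sqrt{\log n/d})$. This vector is thus the sum of a centered Gaussian vector with independent entries and an independent Gaussian vector $(\Delta_l)$ with variances $d^{-1/3}$. Condition on $(\Delta_l)$ and on the $i$th entry. The factors $\varsigma(\ip{u_j,x_l})$, $l\in I$, are then independent, with means $O(|\Delta_l|)$ because $\varsigma$ is odd. By H\"older's inequality, $\E\prod_{l\in I}C|\Delta_l|\le d^{-|I|/7}$. Multiplying over the $L$ independent vectors $u_j$ proves \eqref{eq:bias} for large $L$.

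\emph{Values on the sample.} Write $\ip{w,x_i}=\alpha_i\epsilon_i+S$, where
\[
\alpha_i=v_i|x_i|^2/d,\qquad S=\sum_{l\ne i}c_l\epsilon_l,\qquad c_l=v_l\ip{x_l,x_i}/d .
\]
We have $\max_l|c_l|=o(1)$ and $\tau_i^2:=\sum_{l\ne i}c_l^2\lesssim\log n$. Let $r=2\lceil\log^2n\rceil$. The Taylor polynomial of $e^{i\omega S}$ of degree $r-1$ has error at most $S^r/r!$. Under uniform signs, this bound has $L^2$-norm at most $(C\tau_i/\sqrt r)^r\le n^{-20}$. So the Walsh coefficients of the polynomial are at most $2$, and those of $S^r/r!$ are at most $n^{-20}$.

By \eqref{eq:bias}, up to an error $O(n^{-19})$ we may therefore treat $(\epsilon_l)_{l\ne i}$ as uniform and independent of $(\Theta(x_i),\epsilon_i)$. This gives
\[
f(x_i)=\tfrac12\,\E[\Theta(x_i)^2]\ \E_\omega\Big[\omega\sin(\omega\alpha_i)\prod_{l\ne i}\cos(\omega c_l)\Big]+O(n^{-19}).
\]
Here $|\omega\alpha_i|\le2$, and the product of cosines is at least $e^{-\omega^2\tau_i^2}$. The main term is thus $k_iv_i$ with $c(1+\tau_i)^{-3}\le k_i\le1$.

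The vector $(v_l^2)$ is a convex combination of indicators of sets of size at most $\lceil|v|^2\rceil\le d$. Since $|v|\ge1$, \eqref{eq:S4} gives $\sum_iv_i^2\tau_i^2\lesssim|v|^2$. Markov's inequality now yields \eqref{eq:step}.

\emph{The norm.} The function $\varsigma(t_1)\cdots\varsigma(t_L)\varrho(t_{L+1})$ is a Schwartz function in odd dimension. By Radon inversion, it is an average over unit vectors $e$ of ridge functions $\Psi_e(\ip{e,t})$, whose profiles $\Psi_e$ are uniformly Schwartz. Each profile satisfies $\Psi_e(a)=\int\Psi_e''(b)(a-b)_+\,db$. Hence
\[
\vn f\lesssim\E\Big[1+\sum_j|u_j|+|w|\Big]\lesssim1,
\]
where $\E|w|^2\le3$ by \eqref{eq:bias}.
\end{proof}

\end{document}
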